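# The Price of Correlation in Linear Cascading Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear cascading bandits learn to recommend $K$ out of $L$ items with a regret that depends on the number of item features $d$, but not on $L$. This guarantee assumes that items attract the user independently, which fails whenever users differ in taste. We show that the assumption cannot be removed, even if the attraction probabilities of every user are exactly linear in the features. For $d\ge K^3$ and horizon $n=d^\tau$, with $1\le\tau\le K/40$, the minimax regret is $n\exp(-\Theta(\tau^2/K))$ up to a factor of $O(\tau)$. In particular, learning an $\varepsilon$-optimal list takes $d^{\Omega(\min\{1/\varepsilon,\sqrt K\})}$ steps, and $d^{\Theta(\sqrt{K\log(1/\varepsilon)})}$ steps at high accuracy. The lower bound is unconditional and also holds, up to a factor polynomial in $K$, against the greedy list. In contrast, one linear learner shared by all positions collects a $1-1/\mathrm e-\gamma$ fraction of the optimal clicks at a total cost of $d\log(L)/\gamma$ clicks.

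## 1 INTRODUCTION

A recommender system usually shows a short list, and the user reads it from the top until something is worth a click. The *cascade model* [7] describes this behavior, and *cascading bandits* [16] learn the best list from such clicks. Their regret grows with the number of items $L$. Zong et al. [26] removed this dependence by assuming that attraction probabilities are linear in $d$ known features. Later work improved their regret bound to $\tilde O(d\sqrt n)$ [20, 25].

These analyses assume that items attract the user independently. The experiments in [26] do not satisfy this assumption. A random row of a user-item matrix arrives at each step, so attractions are correlated, and a list of similar items is a poor list. The proposed algorithm still performed well, although its regret against the greedy list increased with $K$. Zong et al. left the analysis of such violations open. The underlying question is whether features still make the best list learnable when the audience is a mixed population.

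We answer this question, and make three contributions. First, we prove that the answer is no. We construct populations of exactly linear users in which every algorithm loses $\Omega(\varepsilon)$ clicks per step for $L/K^2$ steps, although $L=d^{\Theta(1/\varepsilon)}$. This rules out every regret bound of the form $\mathrm{poly}(d,K,\log L)\,n^{1-c}$, whatever the running time. Second, we give an algorithm whose regret does not depend on $L$ and matches the exponent of our lower bound. Third, we show that the ratio $1-1/\mathrm e$ remains cheap. It is attained with $O(\sqrt{dn\log L})$ regret, with no dependence on $K$, and the guarantee tolerates imperfect linear generalization.

Section 2 reviews the existing model. Section 3 presents our model, algorithms, and results. We discuss related work in Section 4 and conclude in Section 5. The proofs are in the Appendix.

We write $[n]=\{1,\dots,n\}$. The letter $e$ denotes an item, $\mathrm e$ is Euler's number, and logarithms are natural.

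## 2 BACKGROUND

### 2.1 Cascade Model

Let $E=[L]$ be the ground set. A *list* $A=(a_1,\dots,a_K)$ consists of $K$ distinct items. A *user* is a vector $u\in[0,1]^E$ of attraction probabilities. The user examines the list in order, is attracted by each item $e$ independently with probability $u(e)$, and clicks on the first attractive item. The probability of a click is
$$f(A,u)=1-\prod_{k=1}^K(1-u(a_k)).$$

### 2.2 Linear Cascading Bandits

Each item has a known nonzero feature vector $x_e\in\mathbb R^d$. At time $t$, the agent recommends a list $\mathbf A_t$ and observes the position $\mathbf C_t\in[K]\cup\{\infty\}$ of the click, where $\infty$ means no click. In [26], the same user arrives at every step, and $u(e)=x_e^\top\theta^*$ for an unknown $\theta^*$.

## 3 CORRELATED LINEAR CASCADING BANDITS

We say that user $u$ is *$\eta$-linear* if some $\theta\in\mathbb R^d$ satisfies $|u(e)-x_e^\top\theta|\le\eta$ for all $e$, and *linear* if $\eta=0$. A *linear population* is a distribution $P$ over linear users. At each step, a new user $\mathbf u_t\sim P$ arrives and the agent observes only $\mathbf C_t$. We define
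$$f(A)=\mathbb E_{\mathbf u\sim P}[f(A,\mathbf u)],\qquad R(n)=n\max_Af(A)-\mathbb E\sum_{t=1}^nf(\mathbf A_t).$$
For any set of items $B$, its *miss probability* is $g(B)=\mathbb E\prod_{e\in B}(1-\mathbf u(e))$. Thus $f(A)=1-g(A)$.

When $P$ is a point mass, this is the model analyzed in [26]. When $P$ is uniform on the rows of a rank-$d$ feedback matrix, it is their experimental setting with an exact factorization. The mean attraction probabilities are always linear in the features, so only independence is lost.

The *minimax regret* $R^*(n)$ is the supremum over finite ground sets with $d$ features, of the infimum over algorithms, of the supremum of $R(n)$ over linear populations.

### 3.1 Algorithms

Our first algorithm predicts the value of a long list from those of its short sublists. It relies on the following result.

**Fact 1** (Buhrman et al. [5]). *There is an absolute constant $c_0>0$ with the following property. For all $0\le r\le K$, some multilinear polynomial $\sum_{|J|\le r}p_J\prod_{k\in J}y_k$ approximates $\prod_{k=1}^Ky_k$ on $\{0,1\}^K$ with error $\delta_r\le\min\{1/2,\,2\mathrm e^{-c_0r^2/K}\}$. For $r=K$ we take $\delta_K=0$.*

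Let $z_e=(1,-x_e)$ and $z_0=(1,0)$ be vectors in $\mathbb R^{d+1}$. For $B=\{e_1<\dots<e_j\}$ with $j\le r$, let
$$\Phi(B)=z_{e_1}\otimes\dots\otimes z_{e_j}\otimes z_0^{\otimes(r-j)}.$$
Among these vectors, choose a basis $\Phi(B_1),\dots,\Phi(B_D)$ of their span with the largest volume. This is a barycentric spanner [1]. By Cramer's rule, $\Phi(B)=\sum_ic_i(B)\Phi(B_i)$ with $|c_i(B)|\le1$.

**Algorithm 1: CascadeSpanner** (input: degree $r$)

1. For each $i\in[D]$, recommend a list that starts with $B_i$ for $s=\lceil n^{2/3}\rceil$ steps. Let $\hat g_i$ be the fraction of these steps with $\mathbf C_t>|B_i|$.
2. Let $\hat g(B)=\sum_ic_i(B)\hat g_i$ for $|B|\le r$.
3. In all remaining steps, recommend a list that minimizes $\sum_Jp_J\,\hat g(\{a_k:k\in J\})$.

Step 3 is an exhaustive search. The purpose of this algorithm is to identify the statistical limit.

Our second algorithm keeps one weight per item and shares it across positions. For a distribution $q$ with full support on a set of items $E'$, let $\Sigma(q)=\sum_eq(e)x_ex_e^\top$. Its determinant and inverse are taken on the span of the features of $E'$, whose dimension we denote by $d'$.

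**Algorithm 2: CascadeLinExp** (input: $\gamma\in(0,1)$)

Set $\rho=1-(1-\gamma)/K$ and $W(e)=1$ for all $e$. At each time $t$:

1. For $k=1,\dots,K$, let $E_k=E\setminus\{a_1,\dots,a_{k-1}\}$, and let $p_k$ be the distribution on $E_k$ proportional to $W$. Draw $a_k$ from the distribution $q_k$ on $E_k$ that maximizes the concave function
$$(1-\gamma)\sum_{e\in E_k}p_k(e)\log q(e)+\frac\gamma{d'}\log\det\Sigma(q).$$
2. Recommend $(a_1,\dots,a_K)$. If $\mathbf C_t=k\le K$, then for all $e\in E_k$, set
$$W(e)\gets W(e)\exp\Big(\frac\gamma d\,\rho^{K-k}\,x_e^\top\Sigma(q_k)^{-1}x_{a_k}\Big).$$

### 3.2 Analysis and Discussion

Our main result is the following lower bound.

**Theorem 1.** *Let $K\ge64$ and $N\ge32$ be integers, and let $m$ be even with $4\le m\le K/4$. There is a ground set of $L=KN^m$ items with at most $KmN+m^2N^2/2$ features such that, for any algorithm and any $n\le L/K^2$:*

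*(a) some linear population has*
$$R(n)\ge\frac{n}{20000\,m}\,\mathrm e^{-2.5\,m^2/K};$$

*(b) some linear population, in which the greedy list is the unique optimal set, has*
$$R(n)\ge\frac n{20K^4}\,\mathrm e^{-2.5\,m^2/K}.$$

The greedy list repeatedly adds the item that increases $f$ the most. It is the benchmark in the experiments of [26].

For example, take $N=K$ and $m\approx\sqrt K$. Then $d\le K^3$ and $\log L=O(\sqrt K\log K)$, yet the regret is $\Omega(n/\sqrt K)$ for $K^{\Omega(\sqrt K)}$ steps. This excludes any bound $\mathrm{poly}(d,K,\log L)\,n^{1-c}$ with constant $c>0$.

We outline the proof. Each item carries a code of $m$ symbols, and the population has two types of users.

- A *sign user* assigns a random sign to each symbol. The attraction probability of an item is proportional to the squared sum of its $m$ signs, which needs only pairwise features. A list of $K$ items with one code misses this user mainly when the sum is near zero. That event is correlated with the parity of all $m$ signs, and we bias this parity for one hidden code.
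- A *partition user* is always satisfied by a list with one code, and is sometimes missed by any other list. These users are needed because sign users alone would favor lists that mix many codes.

We weight the two types so that, without the bias, all $N^m$ single-code lists are exactly optimal. The parities of different codes are orthogonal, so the agent needs about $N^m/K$ steps to find the hidden one.

**Theorem 2.** *For any ground set, any linear population, and any $0\le r\le K$, CascadeSpanner satisfies*
$$R(n)\le2n\delta_r+4(8Kd)^r\,n^{2/3}.$$

Together, the two theorems determine the minimax regret.

**Corollary 1.** *There are absolute constants $c,C>0$ such that for $K\ge64$, $d\ge K^3$, and $n=d^\tau$ with $1\le\tau\le K/40$,*
$$\frac{c\,n}\tau\,\mathrm e^{-C\tau^2/K}\le R^*(n)\le C\,n\,\mathrm e^{-c\tau^2/K}.$$
*Let $n(\varepsilon)$ be the first horizon from which $R^*(n)\le\varepsilon n$ always holds. Then*
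$$n(\varepsilon)\ge d^{\,c\min\{1/\varepsilon,\sqrt K\}}\quad\text{for }\varepsilon\le c,$$
$$n(\varepsilon)=d^{\,\Theta(\sqrt{K\log(1/\varepsilon)})}\quad\text{for }K\ge C\text{ and }\mathrm e^{-K}\le\varepsilon\le1/K.$$

Under independence, $\tilde O(d^2/\varepsilon^2)$ steps suffice [20]. Correlation therefore moves both the accuracy and the list length into the exponent of $d$. A constant fraction of the optimum is much easier to reach.

**Theorem 3.** *For any fixed sequence $u_1,\dots,u_n$ of $\eta$-linear users, the expected number of clicks of CascadeLinExp is at least*
$$\Big(1-\frac1{\mathrm e}-\gamma\Big)\max_A\sum_{t=1}^nf(A,u_t)-\frac{d\log L}\gamma-4nK\eta\sqrt{\frac d\gamma}.$$

The bound extends to random users by conditioning on their sequence. For $\eta=0$, the additive cost depends on neither $n$ nor $K$. For $n>d\log L$, the choice $\gamma=\sqrt{d\log(L)/n}$ then gives a $(1-1/\mathrm e)$-regret of at most $2\sqrt{dn\log L}$. The standard analysis of ranked bandits [22], which run one learner per position, loses an extra factor of $K$.

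## 4 RELATED WORK

Cascading bandits were introduced by Kveton et al. [16] and extended to linear features by Zong et al. [26]. Vial et al. [25] and Liu et al. [20] improved the dependence on $K$. These guarantees require independent attractions. Gupta et al. [13] model diversity through a known topic coverage function. In our model, the overlaps between items are unknown, and this is the source of the hardness.

Ranked bandits [22, 23] allow arbitrary correlations and compete with a $1-1/\mathrm e$ fraction of the optimum. Theorem 3 is in this tradition. CascadeLinExp builds on exponential weights for linear bandits [4] and log-determinant exploration [12]. Its position weights come from the classical analysis of the greedy algorithm and are related to non-oblivious search [11]. A factor of $\sqrt d$ in the misspecification term also arises for $K=1$ [18].

Maximum coverage is NP-hard to approximate beyond $1-1/\mathrm e$ [10], and our partition users borrow the partition systems of that proof. Its hardness is computational and does not bound the number of clicks needed. Unconditional lower bounds are known for general submodular functions [21, 24] and for other nonlinear subset rewards [6, 14]. They do not address linear features. Kwon et al. [17] use moments to learn in mixtures of bandits.

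The use of low-order intersections to approximate a union is due to Linial and Nisan [19]. Theorem 2 combines this idea with [1, 5], in the spirit of polynomial regression [15]. Hidden parities and Bessel's inequality are standard in statistical query lower bounds [3], and the sign users are related to the correlation of parity with functions of a sum [2]. To our knowledge, the new step is to turn these into a lower bound on *optimization* by low-dimensional linear users, with a gap as large as $1/m$ for a parity of order $m$.

## 5 CONCLUSIONS

We study linear cascading bandits when users differ. Features still give a $1-1/\mathrm e$ fraction of the optimal clicks after a number of steps nearly linear in $d$. Near-optimal lists need a number of steps that is not polynomial, and we determine its exponent up to a constant factor for $\mathrm e^{-K}\le\varepsilon\le1/K$.

We do not close the gap for fixed $\varepsilon$ and growing $K$, where the exponent lies between $\Omega(1/\varepsilon)$ and $O(\sqrt{K\log(1/\varepsilon)})$. In particular, we do not know whether a fixed ratio above $1-1/\mathrm e$ can be reached in polynomially many steps. Our lower bound is worst-case and its constants are not optimized. It shows that any general guarantee of near-optimality needs an assumption on the population beyond linearity.

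# Appendix

## A Proof for Theorem 1

### A.1 Notations

An item is a pair $(k,v)$ of a *label* $k\in[K]$ and a *code* $v\in[N]^m$. Let $A_v$ be the list of all $K$ items with code $v$. Define
$$b=\min\Big\{\frac1K,\frac1{2m^2}\Big\},\qquad\lambda=bK=\min\Big\{1,\frac K{2m^2}\Big\},$$
and fix any $0<\beta\le1/(192\sqrt m)$.

The features of $(k,v)$ are the indicators

- $\mathbb 1\{k=k',\,v_i=c\}$ for $k'\in[K]$, $i\in[m]$, $c\in[N]$;
- $\mathbb 1\{v_i=c,\,v_j=c'\}$ for $i<j$ and $c,c'\in[N]$.

There are at most $KmN+m^2N^2/2$ of them.

A *partition user* is given by a coordinate $i\in[m]$ and a map $h:[N]\to[K]$. It has $u(k,v)=\mathbb 1\{h(v_i)=k\}$, which is a sum of features of the first kind.

A *sign user* is given by $\sigma\in\{\pm1\}^{m\times N}$. It has
$$u(k,v)=b\,S(v)^2,\qquad S(v)=\sum_{i=1}^m\sigma_{i,v_i}.$$
This value lies in $[0,1/2]$. The user is linear, because $S(v)^2=m+2\sum_{i<j}\sigma_{i,v_i}\sigma_{j,v_j}$ and constants are in the span of the features.

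Population $P_0$ draws a uniformly random partition user with probability $1-\beta$, and a uniformly random sign user otherwise. Let
$$\chi_v(\sigma)=(-1)^{m/2}\prod_{i=1}^m\sigma_{i,v_i}.$$
Population $P_v$ is the same as $P_0$, except that $\sigma$ has density $1-\chi_v/2$ with respect to the uniform distribution. We write $g_0$ and $g_v$ for the miss probabilities, and $\mathbb E_\sigma$ for the expectation over uniform $\sigma$. The functions $\chi_v$ are orthonormal under $\mathbb E_\sigma$. Finally, let
$$Q=\mathbb E_\sigma\big[(1-bS(v)^2)^K\big],\qquad\Delta=\mathbb E_\sigma\big[\chi_v\,(1-bS(v)^2)^K\big].$$
Neither depends on $v$.

### A.2 Single-Code Lists Are Optimal Under $P_0$

**Lemma 1.** *Every list $A$ has $g_0(A)\ge\beta Q$, with equality for each $A_v$.*

*Proof.* The list $A_v$ contains all labels, so it never misses a partition user. This gives the equality.

Now let $A$ be any list, with codes $v^1,\dots,v^K$. Let $M_{i,c}$ be the number of distinct labels among its items whose $i$-th symbol is $c$. Note that $\sum_cM_{i,c}\le K$. Let $\bar v_i$ maximize $M_{i,c}$ over $c$, and define
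$$J_k=\{i:v^k_i\ne\bar v_i\},\qquad H=\sum_{k=1}^K|J_k|.$$
At least $M_{i,\bar v_i}$ items agree with $\bar v$ in coordinate $i$. Hence $H\le\sum_i(K-M_{i,\bar v_i})$.

*Partition users.* Given $i$, the values $h(c)$ are independent, so the miss probability is $\prod_c(1-M_{i,c}/K)$. For $c\ne\bar v_i$ we have $M_{i,c}\le K/2$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, the product of these factors is at least $1/4$. Averaging over $i$, a partition user is missed with probability at least
$$\frac1m\sum_{i=1}^m\frac{K-M_{i,\bar v_i}}{4K}\ge\frac H{4Km}.\tag{1}$$

*Sign users.* Let $\psi(s)=-\log(1-bs^2)$ on $[-m,m]$. This function is even and convex. Since $bs^2\le1/2$,
$$\psi''(s)=\frac{2b(1+bs^2)}{(1-bs^2)^2}\le12b.$$
Condition on $S=S(\bar v)$, and write
$$S(v^k)=S-\sum_{i\in J_k}\sigma_{i,\bar v_i}+\sum_{i\in J_k}\sigma_{i,v^k_i}.$$
The signs $\sigma_{i,\bar v_i}$ are exchangeable with a fixed sum. So they have mean $S/m$ and nonpositive covariances. The signs in the last sum are uniform and independent of them. Thus $S(v^k)$ has conditional mean $(1-|J_k|/m)S$ and conditional variance at most $2|J_k|$. The mean is at most $|S|$ in absolute value, so Taylor's theorem around it gives
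$$\mathbb E_\sigma[\psi(S(v^k))\mid S]\le\psi(S)+12b|J_k|.$$
By Jensen's inequality conditioned on $S$, a sign user is missed with probability
$$\mathbb E_\sigma\exp\Big(-\sum_k\psi(S(v^k))\Big)\ge Q\,\mathrm e^{-12bH}\ge Q-12bQH.\tag{2}$$

*Balancing the two types.* The sum $S$ is even and takes each value with probability at most $1/\sqrt m$. Since $\lambda\le1$,
$$Q\le\frac1{\sqrt m}\sum_{j\in\mathbb Z}\mathrm e^{-4\lambda j^2}\le\frac1{\sqrt m}\Big(1+\frac{\sqrt\pi}{2\sqrt\lambda}\Big)\le\frac2{\sqrt{\lambda m}}.$$
Therefore $48\beta\lambda mQ\le96\beta\sqrt m\le1/2$. Combining (1) and (2),
$$g_0(A)\ge\beta Q+\frac H{4Km}\big(1-\beta-48\beta\lambda mQ\big)\ge\beta Q.\qquad\square$$

### A.3 Bound on $\Delta$

**Lemma 2.** $\Delta\ge\mathrm e^{-1.24/\lambda}/(10\sqrt m)$.

*Proof.* Let $\nu=K+1/2$, and let $\mathcal J_\nu$ be the Bessel function of the first kind, with positive zeros $j_1<j_2<\cdots$. We use the following classical facts [8]. First, $|\mathcal J_\nu|\le1$ on $(0,\infty)$, $j_1>\nu$, and $\sum_ij_i^{-2}=1/(4\nu+4)$. Second, the even function
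$$\varphi(\omega)=\frac1{2\pi}\int_{-1}^1(1-x^2)^K\cos(\omega x)\,dx$$
satisfies, for $\omega>0$,
$$\varphi(\omega)=\frac{K!}{2\sqrt\pi}\Big(\frac2\omega\Big)^\nu\mathcal J_\nu(\omega)=\varphi(0)\prod_i\Big(1-\frac{\omega^2}{j_i^2}\Big).$$

Fourier inversion gives $(1-x^2)^K=\int\varphi(\omega)\cos(\omega x)\,d\omega$ for $|x|\le1$. By the independence of the signs, $\mathbb E_\sigma[\chi_v\cos(yS(v))]=\sin^my$. Hence
$$\Delta=\int_{\mathbb R}\varphi(\omega)\sin^m(\sqrt b\,\omega)\,d\omega.$$
The integrand is nonnegative for $|\omega|\le\nu$, because $m$ is even and $j_1>\nu$. By $K!\le\mathrm eK^{\nu}\mathrm e^{-K}$, the rest of the integral is at most
$$\int_{|\omega|>\nu}|\varphi|\le\frac{K!}{\sqrt\pi}\Big(\frac2\nu\Big)^\nu\frac\nu{\nu-1}\le3\Big(\frac2{\mathrm e}\Big)^K\tag{3}$$
in absolute value.

Let $\omega_0=\pi/(2\sqrt b)$. Since $K\ge64$ and $m\le K/4$, we have $\omega_0\le\nu/\sqrt2$. The inequality $(1-x^2)^K\ge1-Kx^2$ gives $\varphi(0)\ge2/(3\pi\sqrt K)$. Using $1-z\ge\mathrm e^{-2z}$ on $[0,1/2]$ in the product formula, we get for $|\omega|\le\omega_0$ that
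$$\varphi(\omega)\ge\varphi(0)\,\mathrm e^{-\omega_0^2/(2K)}=\varphi(0)\,\mathrm e^{-\pi^2/(8\lambda)}\ge\frac{0.21}{\sqrt K}\,\mathrm e^{-1.24/\lambda}.$$
On the two intervals $\omega_0-1/\sqrt{bm}\le|\omega|\le\omega_0$, we have $\sin^m(\sqrt b\,\omega)\ge(1-\frac1{2m})^m\ge\frac12$. These intervals contribute at least
$$\frac{0.21}{\sqrt{\lambda m}}\,\mathrm e^{-1.24/\lambda}\ge\frac{0.21}{\sqrt m}\,\mathrm e^{-1.24/\lambda}.$$
Finally, $1/\lambda\le K/8$ and $m\le K/4$. So for $K\ge64$, the bound in (3) is at most $0.11\,\mathrm e^{-1.24/\lambda}/\sqrt m$. $\square$

### A.4 Bound on the Information in the Clicks

Fix an algorithm. Let $\mathbb P_0$ and $\mathbb P_v$ be the laws of its $n$-step history under $P_0$ and $P_v$.

**Lemma 3.** *If $n\le N^m/K$, then $N^{-m}\sum_v\mathrm{TV}(\mathbb P_0,\mathbb P_v)\le1/20$.*

*Proof.* Fix a list $A$. For an outcome $o\in[K]\cup\{\infty\}$, let $\pi_{A,o}(\sigma)$ be its probability for the sign user $\sigma$. Let $P_0(o)$ and $P_v(o)$ be its probabilities in the two populations. Then
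$$P_0(o)-P_v(o)=\frac\beta2\,\mathbb E_\sigma[\chi_v\pi_{A,o}],\qquad P_v(o)\ge\frac{P_0(o)}2.\tag{4}$$
By Bessel's inequality,
$$\sum_v\big(\mathbb E_\sigma[\chi_v\pi_{A,o}]\big)^2\le\mathbb E_\sigma[\pi_{A,o}^2]\le\mathbb E_\sigma[\pi_{A,o}]\le\frac{P_0(o)}\beta.$$
The KL divergence is at most the $\chi^2$ divergence. So the sum over $v$ of the one-step KL divergences from $P_0$ to $P_v$ is at most
$$\sum_{o:P_0(o)>0}\ \sum_v\frac{2(P_0(o)-P_v(o))^2}{P_0(o)}\le\frac{\beta(K+1)}2\le\beta K.$$
This holds for every list. By the chain rule [9], $N^{-m}\sum_v\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le n\beta KN^{-m}\le\beta\le1/384$. The claim follows from the inequalities of Pinsker and Jensen. $\square$

### A.5 Conclude the Proof

By (4), $g_v(A_v)=\beta Q-\beta\Delta/2$. Define
$$\zeta_v(A)=\min\big\{1,\ |\mathbb E_\sigma[\chi_v\pi_{A,\infty}]|/\Delta\big\}.$$
Lemma 1 and (4) show that, under $P_v$, the one-step regret of any list $A$ is at least $\frac{\beta\Delta}2(1-\zeta_v(A))$. When $\zeta_v(A)=1$, this only says that the regret is nonnegative.

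By the inequalities of Cauchy–Schwarz and Bessel, Lemma 2, and $1/\lambda\le m/2$, every list satisfies
$$N^{-m}\sum_v\zeta_v(A)\le\frac{N^{-m/2}}\Delta\le10\sqrt m\,\mathrm e^{0.62m}\,32^{-m/2}\le\frac14,$$
where the last step uses $m\ge4$.

Let $\mathbf Z_v=\frac1n\sum_t\zeta_v(\mathbf A_t)\in[0,1]$. The average over $v$ of its mean under $\mathbb P_0$ is at most $1/4$. Since $n\le L/K^2=N^m/K$, Lemma 3 shows that the average of its mean under $\mathbb P_v$ is at most $0.3$. Hence some $P_v$ has
$$R(n)\ge0.35\,n\beta\Delta\ge\frac{n\beta}{100\sqrt m}\,\mathrm e^{-2.5m^2/K},\tag{5}$$
where we used $1/\lambda\le1+2m^2/K$. The choice $\beta=1/(192\sqrt m)$ proves (a).

For (b), choose $\beta=1/(8mK^2)$ and take $v$ that satisfies (5). A list with more than one code has $H\ge1$. By (1), its miss probability is at least $(1-\beta)/(4Km)>\beta$. For $v'\ne v$, we have $g_v(A_{v'})=\beta Q$. So $A_v$ is the unique optimal set.

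Now suppose that the greedy algorithm has chosen $j\ge1$ items, all from $A_v$. Among partition users, another item of $A_v$ has marginal gain $1/K$. An item with a different code has gain $(1-j/K)/K$ in each coordinate where it differs from $v$, and at most $1/K$ in the others. Its gain is therefore at most $1/K-1/(mK^2)$. Since $(1-\beta)/(mK^2)>\beta$, sign users cannot reverse this comparison, and the greedy algorithm completes $A_v$.

In the first greedy step all items are tied, because $\chi_v$ has degree $m>2$. To break the tie, add with a small weight the linear user $u(k,v')=|\{i:v'_i=v_i\}|/m$. As this weight tends to zero, the strict inequalities above persist and the regret converges to that under $P_v$. Since $800\,m^{3/2}K^2<20K^4$, claim (b) follows from (5). $\square$

**Remark (richer feedback).** Suppose that the agent observes $\mathbf u_t(e)$ for every recommended item, which subsumes multiple clicks. Say that a list *spans* $v$ if, for each $i$, one of its items has $i$-th symbol $v_i$. A list spans at most $K^m$ codes. If it does not span $v$, its feedback has the same law under $P_0$ and $P_v$, and its regret under $P_v$ is at least $\beta\Delta/2$. For $n\le(N/K)^m/2$, some $v$ is never spanned with probability at least $1/2$ under $\mathbb P_0$, and hence under $\mathbb P_v$. So $R(n)\ge n\beta\Delta/4$ even with this feedback.

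## B Proofs for Theorem 2 and Corollary 1

### B.1 Theorem 2

A linear user with parameter $\theta$ satisfies $\prod_{e\in B}(1-u(e))=\langle\Phi(B),(1,\theta)^{\otimes r}\rangle$. Therefore $g(B)=\sum_ic_i(B)g(B_i)$ for all $|B|\le r$, and
$$|\hat g(B)-g(B)|\le\mathbf X:=\sum_{i=1}^D|\hat g_i-g(B_i)|.$$
Moreover, $D\le(d+1)^r$ and $\mathbb E\mathbf X\le D/(2\sqrt s)$.

By multilinearity, the error bound in Fact 1 holds on all of $[0,1]^K$. Substituting $y_k=1-\mathbf u(a_k)$ and taking expectations,
$$\Big|g(A)-\sum_Jp_J\,g(\{a_k:k\in J\})\Big|\le\delta_r.$$
The polynomial is bounded by $3/2$ on $\{0,1\}^K$, so Möbius inversion gives $|p_J|\le\frac32\cdot2^r$. Thus $V:=\sum_J|p_J|\le\frac32(2K+2)^r$.

The estimate in step 3 is within $\delta_r+V\mathbf X$ of $g(A)$ for all lists at once. The chosen list is suboptimal by at most twice this amount. Hence
$$R(n)\le Ds+2n\delta_r+\frac{nVD}{\sqrt s}\le2n\delta_r+4(8Kd)^rn^{2/3}.$$
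If step 1 does not finish by time $n$, the bound holds because $R(n)\le n\le Ds$. $\square$

### B.2 Corollary 1

*Lower bound.* Let $N=\lfloor4\sqrt d/K\rfloor$, so that $N\ge\max\{32,d^{1/6}\}$. Let $m$ be the smallest even integer with $m\ge6\tau+2$. Then $4\le m\le10\tau\le K/4$. The number of features is at most $K^2N/4+K^2N^2/32\le d$, and we pad with zeros. Also $N^m/K\ge d^{m/6-1/3}\ge n$. Theorem 1(a) gives
$$R^*(n)\ge\frac n{2\cdot10^5\,\tau}\,\mathrm e^{-250\tau^2/K}.\tag{6}$$

*Upper bound.* Take $r=\lfloor\tau/12\rfloor$ in Theorem 2. Since $8Kd\le d^2$,
$$R^*(n)\le4n\,\mathrm e^{-c_0r^2/K}+4n^{5/6}.$$
We have $n^{-1/6}\le\mathrm e^{-\tau}\le\mathrm e^{-\tau^2/K}$, and $r\ge\tau/24$ when $\tau\ge12$. For $\tau<12$, the claim follows from $R^*(n)\le n$.

*Bounds on $n(\varepsilon)$.* The first bound follows from (6) with $\tau=\lceil c'\min\{1/\varepsilon,\sqrt K\}\rceil$ for a small absolute constant $c'$.

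Now let $\mathrm e^{-K}\le\varepsilon\le1/K$, and take $\tau=\lfloor\sqrt{K\log(1/\varepsilon)}/50\rfloor$. For large $K$, we have $1\le\tau\le K/40$, and (6) gives
$$\frac{R^*(n)}n\ge\frac{\varepsilon^{0.6}}{4000\sqrt{\log(1/\varepsilon)}}>\varepsilon.$$
Conversely, take $r=\min\{K,\lceil\sqrt{K\log(8/\varepsilon)/c_0}\rceil\}$. Theorem 2 gives $R^*(n)\le\varepsilon n$ for all $n\ge(8d^{2r}/\varepsilon)^3$. This threshold is $d^{O(\sqrt{K\log(1/\varepsilon)})}$ because $\log(1/\varepsilon)\le K$. $\square$

## C Proof for Theorem 3

### C.1 One Position

Let $\mathcal G_{t,k}$ be the event that position $k$ is examined at time $t$. Condition on the history before time $t$, on $a_1,\dots,a_{k-1}$, and on $\mathcal G_{t,k}$. We abbreviate $p=p_k$, $q=q_k$, $\Sigma=\Sigma(q)$, and $u=u_t$. Let
$$\ell(e)=x_e^\top\Sigma^{-1}x_e,\qquad\alpha=\frac\gamma d,\qquad\eta'=2\eta\sqrt{\frac d\gamma}.$$

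The maximizer $q$ has full support. Its optimality condition says that $(1-\gamma)p(e)/q(e)+\gamma\ell(e)/d'$ is constant on $E_k$. Since $\sum_eq(e)\ell(e)=d'$, the constant is $1$. Thus
$$q(e)=(1-\gamma)p(e)+\frac\gamma{d'}\,q(e)\ell(e).\tag{7}$$
In particular, $\ell(e)\le d/\gamma$ and $\Sigma(p)\preceq\Sigma/(1-\gamma)$.

For $e\in E_k$, the contribution of position $k$ to the change of $\log W(e)$ is
$$\mathbf y(e)=\mathbb 1\{\mathbf C_t=k\}\,\alpha\rho^{K-k}\,x_e^\top\Sigma^{-1}x_{a_k}.$$
By Cauchy–Schwarz, $|\mathbf y(e)|\le1$. Write $u(a)=x_a^\top\theta+\xi(a)$ with $|\xi(a)|\le\eta$. Then
$$\sum_aq(a)u(a)\,x_e^\top\Sigma^{-1}x_a=x_e^\top\theta+\sum_aq(a)\xi(a)\,x_e^\top\Sigma^{-1}x_a,$$
and the last sum is at most $\eta\sqrt{\ell(e)}$ in absolute value. Hence
$$\big|\mathbb E[\mathbf y(e)]-\alpha\rho^{K-k}u(e)\big|\le\alpha\rho^{K-k}\eta'.\tag{8}$$
From $\Sigma(p)\preceq\Sigma/(1-\gamma)$, we also get
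$$\mathbb E\sum_ep(e)\mathbf y(e)^2\le\frac{\alpha^2\rho^{K-k}}{1-\gamma}\sum_aq(a)\ell(a)u(a).$$
We add these bounds, and apply (7) with $\alpha\le\gamma/d'$:
$$\mathbb E\sum_ep(e)\big(\mathbf y(e)+\mathbf y(e)^2\big)\le\alpha\rho^{K-k}\Big(\frac{\sum_aq(a)u(a)}{1-\gamma}+\eta'\Big).\tag{9}$$

### C.2 Conclude the Proof

Let $F_k$ be the expected total number of clicks in the first $k$ positions, with $F_0=0$. Let $A^*$ attain $F^*=\max_A\sum_tf(A,u_t)$.

At most one position updates the weights at each time. Since $\mathrm e^y\le1+y+y^2$ for $|y|\le1$, position $k$ increases $\log\sum_eW(e)$ by at most $\kappa\sum_ep(e)(\mathbf y(e)+\mathbf y(e)^2)$. Here $\kappa\in(0,1]$ is the share of the weight in $E_k$, which is fixed by our conditioning. The right side of (9) is nonnegative, so we can drop $\kappa$. The final weights therefore satisfy
$$\mathbb E\log\sum_eW(e)\le\log L+\frac\alpha{1-\gamma}\sum_{k=1}^K\rho^{K-k}(F_k-F_{k-1})+\alpha nK\eta'.$$

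By the union bound, for each $k$,
$$\sum_{t=1}^n\mathbb E\Big[\mathbb 1\{\mathcal G_{t,k}\}\sum_{e\in A^*\cap E_k}u_t(e)\Big]\ge F^*-F_{k-1}.$$
Together with (8), this gives
$$\mathbb E\log\sum_eW(e)\ge\frac1K\sum_{e\in A^*}\mathbb E\log W(e)\ge\frac\alpha K\sum_{k=1}^K\rho^{K-k}(F^*-F_{k-1})-\alpha nK\eta'.$$

We compare the two bounds, multiply by $(1-\gamma)/\alpha$, and use $1-\rho=(1-\gamma)/K$:
$$\sum_{k=1}^K\rho^{K-k}\big[(F^*-F_k)-\rho(F^*-F_{k-1})\big]\le\frac{d\log L}\gamma+2nK\eta'.$$
The left side telescopes to $(1-\rho^K)F^*-F_K$. Since $\rho^K\le\mathrm e^{\gamma-1}\le1/\mathrm e+\gamma$, the theorem follows. $\square$
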